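# A Short Proof of the Central Limit Theorem for Two-Timescale Stochastic Approximation in Continuous Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Sharrock's central limit theorem for a continuous-time, two-timescale algorithm for stochastic bilevel optimisation. After a linear change of variables, one application of Itô's formula controls all of the coupling and nonlinear terms. We also make explicit a Taylor remainder condition which the original statement omits, and show that the theorem is false without it.

## 1. Introduction

Bilevel optimisation problems arise in meta-learning, hyperparameter selection and reinforcement learning. They take the form

$$
\min_{x\in\mathbb R^{d_1}}\Phi(x)=f(x,y^*(x))\quad\text{subject to}\quad y^*(x)\in\operatorname*{arg\,min}_{y\in\mathbb R^{d_2}}g(x,y). \tag{1}
$$

Given only noisy gradients, one can update $x$ slowly and $y$ quickly (Hong et al., 2020). This is an instance of *two-timescale stochastic approximation* (Borkar, 1997). Sharrock (2022a, Theorem 3.9) states that, in continuous time, the two rescaled errors are asymptotically Gaussian and independent. That theorem is our subject.

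In discrete time, the linear case was treated by Konda & Tsitsiklis (2004), and the nonlinear case by Mokkadem & Pelletier (2006). The latter authors split each error into three terms, import sharp almost sure bounds for the martingale terms, and bound the others through two nested sequences of improving estimates. Hu et al. (2024) extend their result to Markovian noise. Han et al. (2024b) obtain a functional limit on each timescale separately, using fourth moment bounds, tightness and a martingale problem. The continuous-time theorem is presented as an extension of that of Mokkadem & Pelletier, and its proof is deferred to a thesis (Sharrock, 2022b). We have not seen the proof in the thesis, so our comparisons are with the articles above.

In this article, we replace these estimates by one inequality. We pass to nearly decoupled coordinates $u^1,u^2$, with learning rates $\gamma_1,\gamma_2$, and apply Itô's formula to

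$$
t^q\left(\frac{|u^1_t|^n}{\gamma_1(t)}+\frac{|u^2_t|^n}{\gamma_2(t)}\right).
$$

The weights $1/\gamma_i$ give the two coordinates restoring terms of the same order. The resulting bound loses a fixed power of $t$, but for large $n$ this loss is harmless after taking $n$-th roots. We need no iteration of bounds, law of the iterated logarithm, moment estimates or tightness argument. We also prove the required almost sure convergence directly.

The individual tools are known. The coordinates are a first-order form of the decoupling transformation of Chang (1972). A version of $u^2$ is used by Konda & Tsitsiklis (2004), and $u^1$ corresponds to the auxiliary sequence of Han et al. (2024b). Almost sure rates have often been derived from the supermartingale argument of Robbins & Siegmund (1971); see Liu & Yuan (2022) and, for two timescales, Vidyasagar (2026). Powers of the norm are also familiar Lyapunov functions. Our contribution is to combine these tools so that a single crude estimate suffices.

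## 2. Two-Timescale Stochastic Approximation in Continuous Time

### 2.1. The Algorithm

Write $z=(x,y)$ and, following Ghadimi & Wang (2018), set

$$
F=\nabla_xf-\nabla^2_{xy}g\,[\nabla^2_{yy}g]^{-1}\nabla_yf,\qquad G=\nabla_yg .
$$

A point is *stationary* if $F$ and $G$ vanish there. The algorithm is a continuous adapted solution of

$$
\begin{aligned}
dx_t&=-\gamma_1(t)\big[(F(z_t)+\beta^1_t)\,dt+dM^1_t\big],\\
dy_t&=-\gamma_2(t)\big[(G(z_t)+\beta^2_t)\,dt+dM^2_t\big].
\end{aligned} \tag{2}
$$

Here $\beta^i_t$ is the bias of the $i$-th gradient observation, and $dM^i_t=\sigma^{(i)}_t(z_t)\,dw^{(i)}_t$ for Brownian motions $w^{(1)},w^{(2)}$ in a common filtration. The minus signs are missing from equations (5)–(6) of Sharrock (2022a), but are present in the matrices of his theorem.

Define $\Gamma=(\Gamma_{ij})$ by $d\langle M^i,M^j\rangle_t=\Gamma_{ij}(t)\,dt$. When the two Brownian motions coincide, this gives Sharrock's expression $\sigma^{(i)}_t[\sigma^{(j)}_t]^T$. We allow any correlation between them.

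Throughout, $O(\cdot)$ and $o(\cdot)$ refer to $t\to\infty$ along almost every path. Constants $C$, and the times after which estimates hold, may depend on the path.

### 2.2. Martingale Facts

Besides Itô's formula, we use two standard facts about real continuous local martingales starting at zero.

**(M1)** Almost surely, $m_t$ has a finite limit on $\{\langle m\rangle_\infty<\infty\}$, and $\liminf m_t=-\infty$ on the complement (Revuz & Yor, 1999, Chapter V, Proposition 1.8). In particular, $m$ converges almost surely if almost every path is bounded below.

**(M2)** Suppose that, for each $t$, $m^t$ is such a martingale on $[0,t]$, and that $\langle m^t\rangle_t$ tends in probability to a constant $c$. Then $m^t_t\to\mathcal N(0,c)$ in distribution.

To see (M2), stop $m^t$ when its bracket reaches $c+1$, which changes it only on an event of vanishing probability. Then $\exp(\mathrm i\xi m^t+\xi^2\langle m^t\rangle/2)$ is a bounded martingale with mean one, and bounded convergence gives $\mathbb E\exp(\mathrm i\xi m^t_t)\to e^{-c\xi^2/2}$.

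## 3. Main Results

We first identify the limit of the algorithm, and then study the fluctuations around it.

### 3.1. Almost Sure Convergence

**Assumption 3.1.** The learning rates are $\gamma_i(t)=c_i(\delta_i+t)^{-\eta_i}$, with $c_i,\delta_i>0$ and $\frac12<\eta_2<\eta_1<1$.

**Assumption 3.2.** The function $f$ is $C^1$, the function $g$ is $C^2$, and $\nabla^2_{yy}g\succcurlyeq\mu_gI$ for some $\mu_g>0$.

**Assumption 3.3.** Almost every path of $(z_t)_{t\ge0}$ is bounded.

**Assumption 3.4.** Almost surely, $\beta^1_t,\beta^2_t=o(\sqrt{\gamma_1})$ and $\Gamma(t)=O(1)$.

**Assumption 3.5.** The point $z^*=(x^*,y^*)$ is stationary, and $F$ is differentiable there. If $A=(A_{ij})_{i,j=1,2}$ is the Jacobian of $-(F,G)$ at $z^*$, then for some $\mu_f>0$,

$$
H:=A_{11}-A_{12}A_{22}^{-1}A_{21}\preccurlyeq-\mu_fI .
$$

By the implicit function theorem, $y^*(\cdot)$ is $C^1$ and $\nabla\Phi(x)=F(x,y^*(x))$. By the chain rule, $-H$ is the Hessian of $\Phi$ at $x^*$. Thus $H$ and $A_{22}$ are symmetric, with eigenvalues at most $-\mu$, where $\mu=\min(\mu_f,\mu_g)$.

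Almost sure convergence is studied more generally by Sharrock & Kantas (2020). For our purposes, the classical device of subtracting the tail of the noise is enough.

**Theorem 3.6.** *Under Assumptions 3.1–3.5, almost every path of $(z_t)$ has a stationary cluster point, and converges to $z^*$ if $z^*$ is one of its cluster points. In particular, $z_t\to z^*$ almost surely if $z^*$ is the only stationary point.*

*Proof.* Since $\int^\infty\gamma_i^2\,dt<\infty$, (M1) shows that $e^i_t=\int_t^\infty\gamma_i\,dM^i$ exists and tends to zero. Fix a path. The function $\tilde z=z-(e^1,e^2)$ is bounded and locally absolutely continuous. As $F$ and $G$ are uniformly continuous on bounded sets,

$$
\tilde x'=-\gamma_1\big(F(\tilde z)+o(1)\big),\qquad \tilde y'=-\gamma_2\big(G(\tilde z)+o(1)\big).
$$

Since $\tilde x'=o(\gamma_2)$, the chain rule gives

$$
\tfrac{d}{dt}|G(\tilde z)|^2\le-2\gamma_2\big(\mu_g|G(\tilde z)|^2+o(1)\big).
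$$

As $\int^\infty\gamma_2\,dt=\infty$, we obtain $|\tilde y-y^*(\tilde x)|\le|G(\tilde z)|/\mu_g\to0$. Therefore

$$
\tilde x'=-\gamma_1\big(\nabla\Phi(\tilde x)+o(1)\big),\qquad \tfrac d{dt}\Phi(\tilde x)=-\gamma_1\big(|\nabla\Phi(\tilde x)|^2+o(1)\big).
$$

Now $\Phi(\tilde x)$ is bounded and $\int^\infty\gamma_1\,dt=\infty$, so $\liminf|\nabla\Phi(\tilde x)|=0$. This gives a stationary cluster point.

For each small $r>0$, Assumption 3.5 gives $(x-x^*)\cdot\nabla\Phi(x)\ge\mu_fr^2/2$ on the shell $r\le|x-x^*|\le2r$. After some time, $|\tilde x-x^*|$ therefore decreases whenever $\tilde x$ lies in this shell. If $z^*$ is a cluster point, then $\tilde x$ visits the ball of radius $r$ about $x^*$ after that time, and cannot leave it. Hence $x_t\to x^*$ and $y_t\to y^*$. ∎

### 3.2. Convergence Rate

**Assumption 3.7.** There is a deterministic matrix $\Gamma^*$ such that $\Gamma(t)\to\Gamma^*$ almost surely on the event $\{z_t\to z^*\}$.

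**Assumption 3.8.** For some $\alpha\in(0,1]$ with $(1+\alpha)\eta_2>\eta_1$,

$$
-(F,G)(z)=A(z-z^*)+O(|z-z^*|^{1+\alpha})\qquad\text{as }z\to z^*.
$$

Assumptions 3.1–3.5 and 3.7 are contained in the hypotheses of Sharrock (2022a). This is so whether his covariance limit is read along the trajectory or as locally uniform convergence to a continuous function. His Lipschitz conditions on the second derivatives of $g$ give Assumption 3.8 for $G$.

For $F$, Assumption 3.8 is not in his list, but Section 4 shows that it cannot be omitted. The usual quadratic remainder, $\alpha=1$, is condition (A2)(i) of Mokkadem & Pelletier (2006). It is admissible for all of the learning rates in Assumption 3.1, since $2\eta_2>1>\eta_1$.

**Theorem 3.9.** *Let Assumptions 3.1–3.5, 3.7 and 3.8 hold. Suppose that $z^*$ is the only stationary point or, more generally, that $z_t\to z^*$ almost surely. Put $K=A_{12}A_{22}^{-1}$ and*

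$$
\Gamma_x=\Gamma^*_{11}+K\Gamma^*_{22}K^T-\Gamma^*_{12}K^T-K\Gamma^*_{21},
$$

$$
\Sigma_x=\int_0^\infty e^{Hs}\,\Gamma_x\,e^{Hs}\,ds,\qquad \Sigma_y=\int_0^\infty e^{A_{22}s}\,\Gamma^*_{22}\,e^{A_{22}s}\,ds .
$$

*Then*

$$
\begin{pmatrix}\gamma_1(t)^{-1/2}(x_t-x^*)\\ \gamma_2(t)^{-1/2}(y_t-y^*)\end{pmatrix}\xrightarrow{\ \mathcal D\ }\mathcal N\left(0,\begin{pmatrix}\Sigma_x&0\\0&\Sigma_y\end{pmatrix}\right).
$$

*Proof.* Translate so that $z^*=0$. By Theorem 3.6, $z_t\to0$ almost surely in either case.

**Step 1: Change of variables.** By Assumptions 3.4 and 3.8,

$$
\begin{aligned}
dx&=\gamma_1\big[(A_{11}x+A_{12}y+r^1)\,dt-dM^1\big],\\
dy&=\gamma_2\big[(A_{21}x+A_{22}y+r^2)\,dt-dM^2\big],
\end{aligned}
$$

where $r^i=O(|z|^{1+\alpha})+o(\sqrt{\gamma_1})$. Let $\varepsilon=\gamma_1/\gamma_2$ and $L=A_{22}^{-1}A_{21}$, and define

$$
u^1=x-\varepsilon Ky,\qquad u^2=y+Lx .
$$

With $B_1=H$ and $B_2=A_{22}$, substitution gives

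$$
du^i=\gamma_i\big[(B_iu^i+\rho^i)\,dt+dN^i\big],\qquad i=1,2, \tag{3}
$$

where

$$
\begin{aligned}
\rho^1&=r^1-Kr^2+\varepsilon HKy-(\varepsilon'/\gamma_1)Ky, & dN^1&=K\,dM^2-dM^1,\\
\rho^2&=r^2+\varepsilon L(A_{11}x+A_{12}y+r^1), & dN^2&=-dM^2-\varepsilon L\,dM^1 .
\end{aligned}
$$

Since $\varepsilon\to0$, $\varepsilon'=O(\varepsilon/t)$ and $t\gamma_1\to\infty$, we have

$$
\rho^i=O\big(|z|^{1+\alpha}+\varepsilon|z|\big)+o(\sqrt{\gamma_1}). \tag{4}
$$

Writing $d\langle N^i,N^j\rangle=Q_{ij}\,dt$, we also have $Q_{11}\to\Gamma_x$, $Q_{22}\to\Gamma_{22}^*$ and $Q_{12}=O(1)$.

**Step 2: The remainders are negligible.** Let $R=\max(|u^1|,|u^2|)$. The linear map $z\mapsto(u^1,u^2)$ converges to the invertible map $z\mapsto(x,y+Lx)$, so $|z|=O(R)$. Since $z\to0$, (4) gives $|\rho^i|\le o(1)R+\sqrt{\gamma_2}$ for large $t$.

Fix an even integer $n\ge4$, put $q=n\eta_2/2-2$, and define, for $t\ge1$,

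$$
W_t=t^q\sum_{i=1}^2\frac{|u^i_t|^n}{\gamma_i(t)} .
$$

By Itô's formula, $dW=D\,dt+dm$, where $m$ is a continuous local martingale with $m_1=0$. The derivative of $t^q/\gamma_i$ is $o(t^q)$, because $t\gamma_i\to\infty$. Thus (3) gives, for large $t$,

$$
\begin{aligned}
t^{-q}D&\le\sum_{i=1}^2\Big[(-n\mu+o(1))|u^i|^n+n|u^i|^{n-1}|\rho^i|+C\gamma_i|u^i|^{n-2}\Big]\\
&\le-\mu R^n+C\sqrt{\gamma_2}\,R^{n-1}+C\gamma_2R^{n-2}\\
&\le C\gamma_2^{n/2}.
\end{aligned}
$$

For the last line, write $R=\xi\sqrt{\gamma_2}$ and note that $-\mu\xi^n+C\xi^{n-1}+C\xi^{n-2}$ is bounded above on $\xi\ge0$.

Hence $D_t\le Ct^{-2}$ for large $t$, and $\int_1^\infty D^+dt<\infty$ almost surely. As $W\ge0$, we have $m_t\ge-W_1-\int_1^\infty D^+ds$, so $m$ converges by (M1). It follows that $W$ is almost surely bounded. In particular $R^n=O(t^{-q})$, and so

$$
|z_t|=O(t^{-p}),\qquad p=\frac{\eta_2}2-\frac2n .
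$$

Choose $n$ so large that

$$
(1+\alpha)p>\eta_1/2\qquad\text{and}\qquad \eta_1-\eta_2+p>\eta_1/2 .
$$

This is possible because, at $p=\eta_2/2$, these inequalities read $(1+\alpha)\eta_2>\eta_1$ and $\eta_1>\eta_2$. Returning to (4), we conclude that, almost surely,

$$
\varepsilon|z|+|\rho^1|+|\rho^2|=o(\sqrt{\gamma_1}). \tag{5}
$$

**Step 3: The Gaussian limit.** Fix $\theta\in(\eta_1,1)$ and let $\tau=t-t^\theta$. For $s\in[\tau,t]$, define the deterministic functions

$$
\lambda_i(s)=\int_s^t\gamma_i(v)\,dv,\qquad k_i(s)=\frac{\gamma_i(s)}{\sqrt{\gamma_i(t)}}\,e^{B_i\lambda_i(s)} .
$$

On this interval, $\gamma_i(s)/\gamma_i(t)\to1$ uniformly. Since $\|e^{B_i\lambda}\|\le e^{-\mu\lambda}$,

$$
\sup_{[\tau,t]}\|k_i\|=O\big(\sqrt{\gamma_i(t)}\big),\qquad \int_\tau^t\|k_i\|\,ds\le\frac1{\mu\sqrt{\gamma_i(t)}} . \tag{6}
$$

Variation of constants in (3) gives

$$
\frac{u^i_t}{\sqrt{\gamma_i(t)}}=\frac{e^{B_i\lambda_i(\tau)}u^i_\tau}{\sqrt{\gamma_i(t)}}+\int_\tau^tk_i\rho^i\,ds+\int_\tau^tk_i\,dN^i . \tag{7}
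$$

The first term tends to zero almost surely, because $\lambda_i(\tau)\ge t^\theta\gamma_i(t)$ grows like a positive power of $t$. So does the second, by (5) and (6).

For the brackets of the stochastic integrals, the substitution $\lambda=\lambda_i(s)$ and dominated convergence give, almost surely,

$$
\int_\tau^tk_iQ_{ii}k_i^T\,ds=\int_0^{\lambda_i(\tau)}\frac{\gamma_i(s)}{\gamma_i(t)}\,e^{B_i\lambda}Q_{ii}(s)e^{B_i\lambda}\,d\lambda\longrightarrow\begin{cases}\Sigma_x,&i=1,\\ \Sigma_y,&i=2.\end{cases}
$$

By (6), the cross bracket satisfies

$$
\Big\|\int_\tau^tk_1Q_{12}k_2^T\,ds\Big\|\le C\sup_{[\tau,t]}\|k_1\|\int_\tau^t\|k_2\|\,ds=O(\sqrt\varepsilon)\longrightarrow0 .
$$

Applying (M2) to each linear functional of the pair of stochastic integrals, we find that $(u^1/\sqrt{\gamma_1},\,u^2/\sqrt{\gamma_2})$ has the stated Gaussian limit.

Finally, $x=u^1+o(\sqrt{\gamma_1})$ by (5). Consequently $(y-u^2)/\sqrt{\gamma_2}=-\sqrt\varepsilon\,Lx/\sqrt{\gamma_1}$ tends to zero in probability. Slutsky's lemma completes the proof. ∎

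## 4. Discussion

We close by explaining the two places where our statement is more explicit than the original.

The first concerns the limit point. Sharrock (2022a) takes $z^*$ to be the almost sure limit of the algorithm. When there are several stationary points this has to be assumed, and the assumption loses nothing. Indeed, the conclusion of Theorem 3.9 implies that $z_t\to z^*$ in probability. Then $z^*$ is almost surely a cluster point, and hence the limit, by Theorem 3.6.

The second concerns Assumption 3.8. In discrete time, Han et al. (2024a) showed that a lack of local linearity can spoil the rate of the slow iterate, and Sarkar & Aggarwal (2026) identified the threshold for mean-square rates. The same mechanism operates within the bilevel setting, as follows.

Given any learning rates as in Assumption 3.1, choose $\alpha>0$ with $(1+\alpha)\eta_2<\eta_1$. Take $d_1=d_2=1$, $z_0=0$ and $\beta^i=0$, and let $M^1=M^2$ be a standard Brownian motion. Set

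$$
g=\tfrac12y^2,\qquad f=\tfrac12x^2+\kappa\,\chi(z)\,x|z|^{1+\alpha},
$$

where $\chi$ is smooth, compactly supported and equal to one near the origin. The last term is $C^2$ with compact support, so we may fix $\kappa>0$ small enough that $\partial^2_{xx}f\ge\frac12$ everywhere. Then $\nabla f$ is Lipschitz, $\partial_yf$ is bounded, $F=\partial_xf$, and the origin is the only stationary point.

The paths are bounded, since each coordinate $\zeta$ of the function $\tilde z$ in the proof of Theorem 3.6 solves $\zeta'=-\gamma_i(\zeta+O(1))$. Thus every hypothesis printed in Sharrock (2022a) holds, and $z_t\to0$ almost surely by Theorem 3.6.

Here $H=-1$, $K=0$ and $u^1=x$. Near the origin,

$$
-\rho^1=F(z)-x=\kappa\big(|z|^{1+\alpha}+(1+\alpha)x^2|z|^{\alpha-1}\big)\ge\kappa|y|^{1+\alpha}.
$$

The identity (7) therefore gives

$$
\frac{x_t}{\sqrt{\gamma_1(t)}}\le o(1)-\kappa Z_t-\int_\tau^tk_1\,dM^1,\qquad Z_t=\int_\tau^tk_1(s)|y_s|^{1+\alpha}\,ds,
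$$

and the stochastic integral has bounded variance.

The variable $y_t$ is centred Gaussian. Its variance solves $V'=-2\gamma_2V+\gamma_2^2$, so $V\sim\gamma_2/2$. Also $\int_\tau^tk_1\,ds\sim\gamma_1(t)^{-1/2}$. By Fubini's theorem and Minkowski's inequality, both $\mathbb EZ_t$ and $(\mathbb EZ_t^2)^{1/2}$ have exact order $\gamma_2^{(1+\alpha)/2}\gamma_1^{-1/2}$, which tends to infinity. By the Paley–Zygmund inequality,

$$
\mathbb P\big(Z_t\ge\tfrac12\mathbb EZ_t\big)\ge\frac{(\mathbb EZ_t)^2}{4\,\mathbb EZ_t^2}
$$

stays bounded away from zero. Hence $x_t/\sqrt{\gamma_1(t)}$ is not tight. Some remainder condition on $F$ is therefore needed, and the threshold $\eta_1/\eta_2$ for the exponent $1+\alpha$ in Assumption 3.8 cannot be lowered.

## References

Borkar, V. S. Stochastic approximation with two time scales. *Systems & Control Letters*, 29(5):291–294, 1997.

Chang, K. W. Singular perturbations of a general boundary value problem. *SIAM Journal on Mathematical Analysis*, 3(3):520–526, 1972.

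Ghadimi, S. and Wang, M. Approximation methods for bilevel programming. arXiv:1802.02246, 2018.

Han, Y., Li, X., and Zhang, Z. Finite-time decoupled convergence in nonlinear two-time-scale stochastic approximation. arXiv:2401.03893, 2024a.

Han, Y., Li, X., Liang, J., and Zhang, Z. Decoupled functional central limit theorems for two-time-scale stochastic approximation. arXiv:2412.17070, 2024b.

Hong, M., Wai, H.-T., Wang, Z., and Yang, Z. A two-timescale framework for bilevel optimization: complexity analysis and application to actor-critic. arXiv:2007.05170, 2020.

Hu, J., Doshi, V., and Eun, D. Y. Central limit theorem for two-timescale stochastic approximation with Markovian noise: theory and applications. In *AISTATS*, 2024. arXiv:2401.09339.

Konda, V. R. and Tsitsiklis, J. N. Convergence rate of linear two-time-scale stochastic approximation. *The Annals of Applied Probability*, 14(2):796–819, 2004.

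Liu, J. and Yuan, Y. On almost sure convergence rates of stochastic gradient methods. In *COLT*, 2022.

Mokkadem, A. and Pelletier, M. Convergence rate and averaging of nonlinear two-time-scale stochastic approximation algorithms. *The Annals of Applied Probability*, 16(3):1671–1702, 2006.

Revuz, D. and Yor, M. *Continuous Martingales and Brownian Motion*. Springer, third edition, 1999.

Robbins, H. and Siegmund, D. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, pp. 233–257. Academic Press, 1971.

Sarkar, D. and Aggarwal, V. Nonlinear two-time-scale stochastic approximation: a sharp phase transition and how to beat it. arXiv:2606.14488, 2026.

Sharrock, L. Two-timescale stochastic approximation for bilevel optimisation problems in continuous-time models. In *ICML Workshop on Continuous Time Methods for Machine Learning*, 2022a. arXiv:2206.06995.

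Sharrock, L. *On the Theory and Applications of Stochastic Gradient Descent in Continuous Time*. PhD thesis, Imperial College London, 2022b.

Sharrock, L. and Kantas, N. Two-timescale stochastic gradient descent in continuous time with applications to joint online parameter estimation and optimal sensor placement. arXiv:2007.15998, 2020.

Vidyasagar, M. Convergence of two time-scale stochastic approximation: a martingale approach. arXiv:2603.14481, 2026.
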